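# Stability of Irrelevance and Independence in Quasi-Bayesian Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a closed convex set of probability measures that almost satisfies a judgement of irrelevance or independence, in Walley's sense, must be near a set that satisfies the judgement exactly. Errors and distances are measured in total variation, the two variables involved have at most $n$ values ($n\ge3$), and conditioning events have positive lower probability. Two results are proved, both sharp up to absolute constants. If irrelevance holds with error $\delta$, the worst-case distance to exact irrelevance is of order $\min\{1,(\delta\log n)^{1/3}\}$. If independence holds with error $\delta$, the worst-case distance to exact independence is of order $\min\{1,(\delta n\log n)^{1/3},(\delta\log n)^{1/4}\}$. Both results allow conditioning on a third finite variable.

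## 1 Introduction

Quasi-Bayesian theory represents beliefs by closed convex sets of probability measures [7]. Walley calls a variable $Y$ irrelevant to a variable $X$ when observing $Y$ changes no lower expectation for $X$, and calls the variables independent when each is irrelevant to the other [12, Chapter 9]. Suppose that observing $Y$ changes these lower expectations only slightly. How much must the joint model be modified so that they do not change at all?

For a single measure the answer is immediate. If every conditional density of $X$ is within $\delta$ of the marginal, then the joint density is within $\delta$ of a product. For sets of measures there is an obstacle, visible in Cozman's proof that Walley's irrelevance is an asymmetric semi-graphoid [3]. That proof uses a density $p^*$ that attains a lower expectation simultaneously for all values of $Y$. Exact irrelevance thus forces certain members of the set to display stochastic independence. If irrelevance is only approximate, the set may contain nothing close to these members.

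Later work has examined the graphoid properties of Walley's concepts [4, 9], their relation to other concepts of independence [1], and the joint models that they generate [5, 6]. In that work the judgements hold exactly. The question above, a stability problem in the tradition of Hyers and Ulam [8], does not appear to have been considered.

This paper answers the question, up to absolute constants, for a single judgement on finite variables whose conditioning events have positive lower probability. An error $\delta$ in irrelevance may require a change of order $\delta^{1/3}$, already when $X$ has three values and $Y$ has two. The number of values enters only through its logarithm. Independence has the same exponent when the number of values is fixed, but follows a fourth-root law when that number is large. So the distinction between irrelevance and independence, which Cozman expressed through axioms, also appears in their sensitivity to errors.

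Two devices are borrowed. Perturbing a linear objective to obtain a well-behaved maximizer is the idea behind variational principles such as Stegall's [11]. Entropy with Pinsker's inequality for upper bounds, and products of binary martingales for lower bounds, were used by Neyman to determine the maximal variation of martingales of probabilities [10].

## 2 Distances and Stability

The variables $X$, $Y$ and $Z$ take finitely many values, and joint densities are defined on the product of their ranges. The density concentrated on a value $x$ is denoted by $e_x$. A density $q\times r$, with values $q(x)r(y)$, is called a *product*. Logarithms are natural unless a base is shown.

The total variation distance between densities is
$$\|p-q\|=\tfrac12\sum_x|p(x)-q(x)|=\max_{0\le f\le1}\big(E_p[f]-E_q[f]\big).$$
If $L$ is a nonempty closed convex set of densities, the minimax theorem gives
$$\min_{q\in L}\|p-q\|=\max_{0\le f\le 1}\Big(E_p[f]-\max_{q\in L}E_q[f]\Big).\tag{1}$$
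Denote by $d(L,L')$ the Hausdorff distance between two such sets. By Expression (1), it is the largest difference between the lower expectations that $L$ and $L'$ assign to a function with values in $[0,1]$.

A property is *stable* when a set that violates it by a small amount is at small distance from a set that satisfies it. To describe rates of stability, write $A\asymp B$ when $A/B$ lies between two positive absolute constants.

## 3 Quasi-Bayesian Theory

A *credal set* $K$ is a nonempty closed convex set of densities. Marginal and conditional credal sets, such as $K(X)$ and $K(X|y,z)$, are obtained elementwise. Call $K$ *positive* if all events $\{X=x,Z=z\}$ and $\{Y=y,Z=z\}$ have positive lower probability. As in [3], conditioning on an event of zero lower probability yields the set of all densities.

**Definition 1.** *$Y$ is* irrelevant *to $X$ given $Z$ if $K(X|y,z)=K(X|z)$ for all $y$ and $z$. If this also holds with $X$ and $Y$ exchanged, then $X$ and $Y$ are* independent *given $Z$.*

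A constant $Z$ is omitted from the notation.

**Definition 2.** *The* irrelevance defect *of a positive credal set $K$ is*
$$\delta_R(K)=\max_{y,z}\,d\big(K(X|y,z),K(X|z)\big).$$
*The* independence defect *$\delta_N(K)$ is the larger of this number and the number obtained by exchanging $X$ and $Y$.*

**Definition 3.** *Let $\rho_R(K)$ be the infimum of $d(K,K')$ over the joint credal sets $K'$ in which $Y$ is irrelevant to $X$ given $Z$. Let $\omega_R(n,\delta)$ be the supremum of $\rho_R(K)$ over positive $K$ such that $\delta_R(K)\le\delta$ and $X$ and $Y$ have at most $n$ values each. Define $\rho_N(K)$ and $\omega_N(n,\delta)$ likewise, using independence and $\delta_N$.*

The convention on zero lower probabilities does not affect the results. The upper bounds are attained with positive sets $K'$, and the lower bounds apply to all sets $K'$.

Three lemmas are needed. The first is essentially the argument for the density $p^*$ in [3].

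**Lemma 1.** *Suppose that $Y$ is irrelevant to $X$ in $K$. If $p\in K$ and $p(y)>0$, then $p(X|y)\in K(X)$. Every extreme point of $K(X)$ is the marginal of a product in $K$.*

*Proof.* The first statement follows from Definition 1. If $p(X)=\sum_yp(y)p(X|y)$ is extreme in $K(X)$, then $p(X|y)=p(X)$ whenever $p(y)>0$. ∎

The second lemma is an approximate version of the first. It allows the marginals of the approximate products to lie some distance inside the marginal credal set.

**Lemma 2.** *Suppose that $K$ is positive, $\delta_R(K)\le\delta$, and $X$ has at most $n$ values. Take $0<t\le1$ and put*
$$\Lambda=\log 2n,\qquad \varepsilon=\sqrt{3\delta\Lambda/t}.$$
*For a value $z$, let $G_z$ be the set of densities $p(X|z)$ such that $p\in K$ and*
$$\|p(X,Y|z)-p(X|z)\times p(Y|z)\|\le\varepsilon.\tag{2}$$
*Then the convex hull $L_z$ of $G_z$ is a credal set contained in $K(X|z)$, and every density in $K(X|z)$ is within $t$ of $L_z$.*

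*Proof.* The set $G_z$ is compact, so $L_z$ is a closed subset of $K(X|z)$. Let $u$ be the uniform density for $X$ and let $H$ denote entropy. Put $\tilde q=(q+u)/2$ and $\psi(q)=H(\tilde q)/\Lambda$, so that $0\le\psi\le1$.

The values of $\tilde q$ lie in $[1/(2n),1]$, so the partial derivatives of $H$ at $\tilde q$ lie in an interval of length $\Lambda$. Hence $|\psi(q)-\psi(q')|\le\|q-q'\|/2$. Pinsker's inequality states that relative entropy satisfies $D(q\|q')\ge2\|q-q'\|^2$ [2]. For a convex combination $q=\sum_yw_yq_y$, it gives
$$\psi(q)-\sum_yw_y\psi(q_y)=\frac1\Lambda\sum_yw_yD(\tilde q_y\|\tilde q)\ge\frac1{2\Lambda}\sum_yw_y\|q_y-q\|^2.\tag{3}$$

Fix $f$ with values in $[0,1]$. The function $\Phi(q)=E_q[f]-t\psi(q)$ has Lipschitz constant at most $3/2$. Let $q=p(X|z)$, with $p\in K$, maximize $\Phi$ over $K(X|z)$. Put $w_y=p(y|z)$ and $q_y=p(X|y,z)$. Each $q_y$ is within $\delta$ of $K(X|z)$, so $\Phi(q_y)\le\Phi(q)+3\delta/2$. Average over $y$ and use (3):
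$$\frac{t}{2\Lambda}\sum_yw_y\|q_y-q\|^2\le\frac{3\delta}2.$$
The left side of (2) equals $\sum_yw_y\|q_y-q\|$, which is therefore at most $\varepsilon$. Thus $q\in G_z$. Because $0\le\psi\le1$, also $E_q[f]\ge E_{q'}[f]-t$ for every $q'\in K(X|z)$. As $f$ is arbitrary, Expression (1) completes the proof. ∎

The third lemma shows how to certify that a density is far from every product.

**Lemma 3.** *Suppose that some values of $Y$ are arranged in disjoint pairs $(k,\sigma)$, $\sigma=\pm1$. Let $S$ be a set of values of $X$, and let the functions $f_k(X)$ vanish outside $S$ and satisfy $|f_k|\le1$. Put $F(x,(k,\sigma))=\sigma f_k(x)$, with $F=0$ for other values of $Y$. If $p$ is within $\rho$ of a product and $p(S,(k,1))=p(S,(k,-1))$ for every $k$, then $E_p[F]\le4\rho$.*

*Proof.* Let $p'=q\times r$ be the product. Then
$$E_{p'}[F]=\sum_kE_q[f_k]\big(r(k,1)-r(k,-1)\big)\le\sum_k\big|p'(S,(k,1))-p'(S,(k,-1))\big|\le2\rho,$$
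and $E_p[F]\le E_{p'}[F]+2\rho$. ∎

## 4 Irrelevance and Stability

Lemma 2 involves two errors, $t$ and $\varepsilon$. Balancing them gives a cube root, and this balance cannot be improved.

**Theorem 1.** *For $n\ge3$ and $0<\delta\le1$,*
$$\omega_R(n,\delta)\asymp\min\{1,(\delta\log n)^{1/3}\}.$$
*If $K$ is positive, $\delta_R(K)\le\delta$ and $X$ has at most $n$ values, then $\rho_R(K)\le2(\delta\log2n)^{1/3}$, whatever the numbers of values of $Y$ and $Z$.*

*Proof.* **Upper bound.** Put $\eta=(\delta\Lambda)^{1/3}$ and assume $\eta<1$, as otherwise the bound is trivial. Apply Lemma 2 with $t=\eta$, so that $\varepsilon=\sqrt3\,\eta$. For $p\in K$, every $p(X|y,z)$ is within $\delta+\eta\le2\eta$ of $L_z$.

Let $K'$ consist of the densities $p'$ within $2\eta$ of $K$ such that $p'(Y,Z)\in K(Y,Z)$ and $p'(X|y,z)\in L_z$ for all $y,z$. This set is closed and convex. Given $p\in K$, keep $p(Y,Z)$ and replace each $p(X|y,z)$ by a nearest point of $L_z$. The result belongs to $K'$ and is within $2\eta$ of $p$. So $d(K,K')\le2\eta$.

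Now fix $z$ and $g\in G_z$, and take $p\in K$ that satisfies (2) and has $p(X|z)=g$. Replace $p(X|y,z)$ by $g$ for every $y$, and treat the other values of $Z$ as before. The result again belongs to $K'$. The convex sets $K'(X|y,z)$ and $K'(X|z)$ therefore contain $G_z$. Both are contained in $L_z$, so both equal $L_z$.

**Lower bound.** Take an integer $m\ge1$ and $0<\theta\le1/8$, and let $C=\{-1,1\}^m$. For $s\in[-1,1]^m$, let $\mu_s$ be the density on $C$ with independent coordinates of means $s_1,\dots,s_m$, and put $\beta(s)=\frac1m\sum_is_i^2$.

For $\sigma=\pm1$, obtain $s^{i\sigma}$ from $s$ by replacing $s_i$ with $s_i+\sigma\theta(1-s_i^2)$. This replacement is increasing and fixes $\pm1$, so $s\mapsto s^{i\sigma}$ is a bijection of $[-1,1]^m$. Direct calculation gives, for each $i$,
$$\frac12\sum_\sigma\mu_{s^{i\sigma}}=\mu_s,\qquad 0\le\frac12\sum_\sigma\beta(s^{i\sigma})-\beta(s)\le\frac{\theta^2}m.\tag{4}$$

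Let $X$ range over $C\cup\{*\}$, and let $Y$ range over the $2m$ pairs $(i,\sigma)$. Define
$$h(s)=\tfrac14+\theta(1-\beta(s)),\qquad q_s=h(s)e_*+\tfrac12\mu_s+\big(\tfrac12-h(s)\big)\mu_0.$$
Let $p_s$ be the density under which $Y$ is uniform and $p_s(X|(i,\sigma))=q_{s^{i\sigma}}$. The convex hull $K$ of all $p_s$ is a positive credal set. For every $y$, the set $K(X|y)$ is the convex hull of all $q_s$. By (4), $\|p_s(X)-q_s\|\le\theta^3/m$. Hence $\delta_R(K)\le\theta^3/m$.

Put $F(x,(i,\sigma))=\sigma x_i$ for $x\in C$, and $F=0$ for $x=*$. Then
$$E_{p_s}[F]=\tfrac\theta2(1-\beta(s))\ge\tfrac12\big(p_s(*)-\tfrac14\big).$$
The inequality between the outer terms is linear, so it holds throughout $K$. Lemma 3, with $S$ the whole range of $X$, now shows that
$$p(*)\le\tfrac14+8\rho\quad\text{whenever $p\in K$ is within $\rho$ of a product.}\tag{5}$$
On the other hand, the upper probability $\pi$ of $*$ in $K$ is at least $p_0(*)\ge\frac14+\theta-\theta^3$.

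Suppose that $Y$ is irrelevant to $X$ in $K'$, and put $\rho=d(K,K')$. By Lemma 1, the upper probability of $*$ in $K'$ is attained by a product. A density $p\in K$ within $\rho$ of this product has $p(*)\ge\pi-2\rho$. By (5), $\theta-\theta^3\le10\rho$, so $\rho\ge\theta/11$. It remains to choose $m=\lfloor\log_2(n-1)\rfloor$ and $\theta=\min\{1/8,(\delta m)^{1/3}\}$. ∎

For $m=1$, every outcome in this example has lower probability at least $1/32$. So the cube root is not caused by rare events.

Three values are necessary for this effect. If $X$ is binary and $p(x|z)$ is an endpoint of its interval, then no $p(x|y,z)$ passes that endpoint by more than $\delta$. The left side of (2) is then at most $2\delta$. The conclusion of Lemma 2 holds with $t=0$ and $\varepsilon=2\delta$, and the construction above gives $\rho_R(K)\le2\delta$.

## 5 Independence and Stability

One might hope to obtain independence by applying Theorem 1 once in each direction. However, a small change in the densities $p(X|y)$ can make a rare value of $X$ very informative about $Y$. The next example shows that this can be unavoidable.

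**Lemma 4.** *Take $m\ge1$ and $0<\theta\le1/8$, and put $N=2^{m+1}-2$ and $\kappa=\max\{\theta,1/N\}$. There is a positive credal set $K(X,Y)$, where each variable has at most $6\cdot2^m$ values, such that $X$ is irrelevant to $Y$ and*
$$\delta_R(K)\le\kappa\theta^3/m,\qquad\rho_N(K)\ge\theta/100.$$

*Proof.* **Construction.** Keep $C$, $\mu_s$, $\beta$ and $s^{i\sigma}$ from Section 4, and let $D$ be a disjoint copy of $C$. Let $J$ be the set of the $N$ functions $\pm\chi$ on $D$, where $\chi$ is the product of a nonempty set of coordinates. For $j\in J$, let $\nu_j$ be uniform on $D_j=\{x\in D:j(x)=1\}$. Each point of $D$ belongs to exactly $N/2$ of the sets $D_j$. By orthogonality, if $k\neq j$ then $E_{\nu_k}[j]\le0$, or equivalently $\nu_k(D_j)\le1/2$.

The values of $X$ are the points of $C$ and $D$, a value $\xi_j$ for each $j\in J$, and one more value $o$. Extend each function $j$ by zero outside $D$. For $b\in[0,1]$, define
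$$\ell_{j,b}=(1-\kappa b)\nu_j+\kappa b\,e_{\xi_j},\qquad q_{j,s}=\theta\,\ell_{j,\beta(s)}+(1-\theta)\mu_s.$$
The values of $Y$ are the $4m$ triples $(i,c,\sigma)$ with $c\in\{1,2\}$, values $y_j$ and $w_j$ for each $j\in J$, and one more value $w_0$. Each variable has at most $6\cdot 2^m$ values.

Let $K_0$ be the convex hull of the following compact family of *generators*.

- **I.** For each $j$, $c$ and $s$ with $\beta(s)\le1/2$: the density under which $Y$ is uniform on the $2m$ triples $(i,c,\sigma)$, and $X$ has conditional density $q_{j,s^{i\sigma}}$.
- **II.** The single density $p^0$ under which $Y$ is uniform on the values $y_j$, and $p^0(X|y_j)=q_{j,0}$.
- **III.** The products $\ell_{j,b}\times e_{w_j}$ with $1/2\le b\le1$.
- **IV.** The products $\mu_s\times e_{w_0}$.
- **V.** The products $e_o\times r$, where $r$ vanishes on $w_0$ and on every $w_j$, and $r(y_j)\le2/N$ for every $j$.

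Let $T_X$ be the linear map that sends a density $q$ for $X$ to $(1-\gamma)q+\gamma u$, where $u$ is uniform and $\gamma=\theta/200$. Define $T_Y$ likewise. Let $K$ be the image of $K_0$ under $T=T_X\otimes T_Y$. Then $K$ is positive and $d(K,K_0)\le2\gamma=\theta/100$.

**The defects.** Let $Q$ be the convex hull of the $X$-marginals of types III–V and the densities $q_{j,s}$ with $\beta(s)\le1/2$. If $\beta(s)\ge1/2$, then $q_{j,s}$ is a mixture of marginals of types III and IV. So $Q$ contains every conditional density $p(X|y)$ of every generator.

Fix $y$. Let $Q_y\subseteq Q$ be the convex hull of the $X$-marginals of those generators that are products or give $y$ probability zero. These generators include all of type I for at least one value of $c$. By (4), the marginal of a generator of type I is within $\kappa\theta^3/m$ of $q_{j,s}$. Hence $d(Q_y,Q)\le\kappa\theta^3/m$.

For a generator $p$, we have $(Tp)(X|y)=T_Xq$, where $q=p(X)$ if $p$ is a product or $p(y)=0$, and otherwise $q$ is a mixture of $p(X)$ and $p(X|y)$. Thus $K(X|y)$ and $K(X)$ both contain $T_XQ_y$ and are contained in $T_XQ$. It follows that $\delta_R(K)\le\kappa\theta^3/m$.

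Let $R$ be the convex hull of the $Y$-marginals of types III–V. It contains every conditional density $p(Y|x)$ of every generator. For type II, this holds because $p^0(y_j|x)$ is $1/N$ on $C$, and is $0$ or $2/N$ on $D$. As types III–V are products, the preceding argument gives $K(Y|x)=K(Y)=T_YR$. So $X$ is irrelevant to $Y$.

**The distance.** It is enough to show that $d(K_0,K')>\theta/50$ whenever $X$ and $Y$ are independent in $K'$. Suppose instead that $\rho=d(K_0,K')\le\theta/50$. The main step is the inequality
$$E_q[j]\le28\rho+\frac5\kappa\,q(\xi_j)\qquad\text{for all }q\in K'(X)\text{ and }j\in J.\tag{6}$$
It suffices to consider an extreme point $q$. By Lemma 1, some product $q\times r$ belongs to $K'$. Take $p\in K_0$ within $\rho$ of it, and write $p$ as a mixture of generators. Let $\lambda_1$ and $\lambda_2$ be the total weights of types I and II. Fix $j$, and let $\lambda=p(w_j)$, the total weight of type III with this index.

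Apply Lemma 3 twice.

- Take $S=C$ and $F_1(x,(i,c,\sigma))=\sigma x_i$. Only type I gives mass to the events $(C,(i,c,\sigma))$, and this mass does not depend on $\sigma$. Under type I, the expectation of $F_1$ is $(1-\theta)\theta(1-\beta(s))\ge7\theta/16$. So $\theta\lambda_1\le10\rho$.
- Take $S=D$, pair $y_k$ with $y_{-k}$, and put $F_2(x,y_k)=k(x)$. Only type II gives mass to the events $(D,y_k)$, and this mass does not depend on $k$. As $E_{p^0}[F_2]=\theta$, it follows that $\theta\lambda_2\le4\rho$.

The expectation of $j$ is at most $\theta$ under types I and II, at most $1$ under type III with index $j$, and at most $0$ under all other generators. Therefore
$$E_q[j]\le E_p[j]+2\rho\le16\rho+\lambda.$$

Consider the events $A=\{X\in D_j\cup\{\xi_j\}\}$ and $B=\{Y=w_j\}$. Generators of type III with index $j$ give probability one to $A\cap B$. All others give probability zero to $B$ and at most $1/2$ to $A$. Hence
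$$p(A\cap B)-p(A)p(B)\ge\lambda(1-\lambda)/2.$$
The left side is at most $3\rho$, because $p$ is within $\rho$ of a product. If $\lambda\le1/2$, then $\lambda\le12\rho$ and (6) follows. If $\lambda>1/2$, then $q(\xi_j)\ge\kappa/4-\rho\ge\kappa/5$, and (6) follows from $E_q[j]\le1$.

Now take $p'\in K'$ within $\rho$ of $p^0$. As $Y$ is irrelevant to $X$, inequality (6) applies to $p'(X|y_j)$ whenever $p'(y_j)>0$. So
$$\theta-2\rho\le E_{p'}[F_2]\le28\rho+\frac5\kappa\sum_jp'(\xi_j,y_j).$$
The upper probability of $y_j$ in $K'$ is at most $2/N+\rho\le3\kappa$. As $X$ is irrelevant to $Y$, this gives $p'(\xi_j,y_j)\le3\kappa\,p'(\xi_j)$. Finally $\sum_jp'(\xi_j)\le\rho$, because $p^0$ gives no mass to the values $\xi_j$. Thus $\theta\le45\rho$, which contradicts $\rho\le\theta/50$. ∎

The matching upper bound needs a way to correct both families of conditional densities at once. For a credal set $L$, let $L^\alpha$ be its $\alpha$-contamination: the set of all $(1-\alpha)g+\alpha e$, where $g\in L$ and $e$ is any density.

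**Lemma 5.** *Let $X$ and $Y$ have at most $n$ values, and let $p(X,Y)$ have positive marginals. Suppose that every $p(X|y)$ is within $\tau>0$ of a credal set $L$, and every $p(Y|x)$ is within $\tau$ of a credal set $M$. Suppose also that $\alpha=\min\{n\tau,2\sqrt\tau\}<1$. Then there is a density $p'$ with positive marginals, within $3\alpha$ of $p$, such that $p'(X|y)\in L^\alpha$ and $p'(Y|x)\in M^\alpha$ for all $x,y$.*

*Proof.* The density $p'$ is obtained by normalizing an array $v\ge p$ of total mass at most $1+3\alpha$, which ensures $\|p'-p\|\le3\alpha$. To obtain $p'(X|y)\in L^\alpha$, it suffices to find $c>0$ and $g\in L$ with
$$v(\cdot,y)\ge cg,\qquad\sum_xv(x,y)\le(1+\alpha)c,\tag{7}$$
for then $p'(X|y)\ge(1-\alpha)g$. Both arrays below treat $X$ and $Y$ symmetrically, so the condition on $p'(Y|x)$ follows in the same way.

Choose $g_y\in L$ within $\tau$ of $p(X|y)$, and $r_x\in M$ within $\tau$ of $p(Y|x)$. Put $\bar g=\sum_yp(y)g_y$ and $\bar r=\sum_xp(x)r_x$.

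If $\alpha=n\tau$, take
$$v(x,y)=p(x,y)+\tau p(x)+\tau p(y)+\tau^2=p(y)\big(p(x|y)+\tau\big)+\tau\big(p(x)+\tau\big).$$
Then $v(\cdot,y)\ge p(y)g_y+\tau\bar g$, and (7) holds with $c=p(y)+\tau$. The total mass is at most $(1+\alpha)^2\le1+3\alpha$.

If $\alpha=2\sqrt\tau$, put
$$a(x,y)=p(y)\big(g_y(x)-p(x|y)\big)^+,\qquad b(x,y)=p(x)\big(r_x(y)-p(y|x)\big)^+,$$
and let $A(x)=\sum_ya(x,y)$ and $B(y)=\sum_xb(x,y)$. Then $\sum_xa(x,y)\le\tau p(y)$, each of $A$ and $B$ has total mass at most $\tau$, and $\bar r(y)\le p(y)+B(y)$. Take
$$v(x,y)=p(x,y)+a(x,y)+b(x,y)+\frac{\bar g(x)B(y)+A(x)\bar r(y)}{\sqrt\tau}.$$
Then $v(\cdot,y)\ge p(y)g_y+B(y)\bar g/\sqrt\tau$. With $c=p(y)+B(y)/\sqrt\tau$,
$$\sum_xv(x,y)\le c+\tau p(y)+B(y)+\sqrt\tau\big(p(y)+B(y)\big)=(1+\sqrt\tau+\tau)c\le(1+\alpha)c.$$
So (7) holds. The total mass is at most $1+2\tau+2\sqrt\tau\le1+3\alpha$. ∎

**Theorem 2.** *For $n\ge3$ and $0<\delta\le1$,*
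$$\omega_N(n,\delta)\asymp\min\{1,\ (\delta n\log n)^{1/3},\ (\delta\log n)^{1/4}\}.$$
*More precisely, the upper bound is $\omega_N(n,\delta)\le\min\{1,\ 8(\delta n\log2n)^{1/3},\ 11(\delta\log2n)^{1/4}\}$.*

*Proof.* **Upper bound.** Let $K$ be positive with $\delta_N(K)\le\delta$. Apply Lemma 2 in both directions with the same $t$, obtaining sets $L_z$ for $X$ and $M_z$ for $Y$. Put $\tau=\delta+t$ and $\alpha=\min\{n\tau,2\sqrt\tau\}$. The claim is that
$$\rho_N(K)\le\varepsilon+3\alpha.\tag{8}$$
Assume $\alpha<1$, as otherwise (8) is trivial. Then $t\le\tau\le\alpha$.

Let $K'$ consist of the densities $p'$ within $\varepsilon+3\alpha$ of $K$ such that:

- $p'(Z)\in K(Z)$;
- each vector $p'(\cdot,y,z)$ is a nonnegative multiple of a member of $L_z^\alpha$;
- each vector $p'(x,\cdot,z)$ is a nonnegative multiple of a member of $M_z^\alpha$.

This set is closed and convex. Given $p\in K$, keep $p(Z)$ and apply Lemma 5 to each $p(X,Y|z)$. The result is a member of $K'$ within $3\alpha$ of $p$. So $d(K,K')\le\varepsilon+3\alpha$. The set $K'$ is positive, because $p'(X|z)$ dominates $(1-\alpha)$ times a member of $K(X|z)$, and likewise for $Y$.

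Fix $z$, a density $g\in G_z$ and any density $e$ for $X$. Take $p\in K$ that satisfies (2) and has $p(X|z)=g$, and take $r\in M_z$ within $t$ of $p(Y|z)$. Replace $p(X,Y|z)$ by the product $((1-\alpha)g+\alpha e)\times r$, a change of at most $\varepsilon+\alpha+t$. Apply Lemma 5 at the other values of $Z$. The result belongs to $K'$. By convexity, $K'(X|y,z)$ and $K'(X|z)$ contain $L_z^\alpha$, so both equal $L_z^\alpha$. The same argument applies to $Y$, and (8) is proved.

If $\eta=(\delta n\Lambda)^{1/3}\le1$, choose $t=\eta/n$. Then $\varepsilon=\sqrt3\,\eta$ and $\alpha\le n\delta+\eta\le2\eta$, so (8) is at most $8\eta$. If $\eta=(\delta\Lambda)^{1/4}\le1$, choose $t=\eta^2$. Then $\varepsilon=\sqrt3\,\eta$ and $\alpha\le2\sqrt2\,\eta$, so (8) is at most $11\eta$. In either case the bound is trivial for $\eta>1$.

**Lower bound.** For $n\ge12$, apply Lemma 4 with
$$m=\lfloor\log_2(n/6)\rfloor,\qquad\theta=\min\{1/8,\ (\delta Nm)^{1/3},\ (\delta m)^{1/4}\}.$$
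Then $\delta_N(K)\le\delta$ and $\rho_N(K)\ge\theta/100$, while $m\asymp\log n$ and $N\asymp n$.

For $3\le n<12$, a bound of order $\delta^{1/3}$ suffices. Take the set $K$ from the lower bound in Theorem 1, with $m=1$ and $\theta=\min\{1/8,\delta^{1/3}\}$. Let $R$ be the convex hull of all sets $K(Y|x)$, and put $q^\circ=\frac18e_*+\frac78\mu_0$. Let $K^+$ be the convex hull of $K$ and the products $q^\circ\times r$ with $r\in R$. Then $K^+$ is positive, $K^+(Y|x)=K^+(Y)=R$, and $\delta_R(K^+)\le\delta_R(K)\le\delta$.

Suppose that independence holds in $K'$, and put $\rho=d(K^+,K')$. As in Theorem 1, some $p^+\in K^+$ is within $\rho$ of a product and has $p^+(*)\ge\pi-2\rho$. Write $p^+=(1-w)p+w(q^\circ\times r)$ with $p\in K$. Since $1/4\le p(*)\le\pi$, it follows that $w\le16\rho$ and $p(*)\ge\pi-2\rho$. So $p$ is within $17\rho$ of a product, and (5) gives $\theta-\theta^3\le138\rho$. ∎

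## 6 Conclusion

For finite variables and positive credal sets, a single judgement of irrelevance or independence is stable, with bounds that do not depend on how small the lower probabilities are. The stability is much weaker than for a single measure. A check that conditioning moves lower expectations by at most $\delta$ guarantees a nearby exact model only at distance of order $\delta^{1/3}$, even for a ternary and a binary variable. No guarantee tending to zero holds uniformly in the number of values, because $\omega_R(n,\delta)$ is bounded away from zero once $\log n\ge1/\delta$.

The results also separate the two concepts. Take $N\ge1/\theta$ in Lemma 4. The resulting credal set satisfies one irrelevance judgement exactly, and by Theorem 1 it is within $O(\theta^{4/3})$ of a set that satisfies the other. Yet it is at distance at least $\theta/100$ from every set that satisfies both.

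Systems of several judgements, such as the Markov condition of a credal network [5], are not covered here. Their rates of stability remain to be determined.
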